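\documentclass[12pt,draftclsnofoot,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\Ni}{\mathcal{N}_i}

\begin{document}

\title{A Short Proof for the Three-Player Output-Feedback LQG Problem with Delayed Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Feyzmahdavian, Gattami, and Johansson on the optimal finite-horizon output-feedback LQG controller for three players who share measurements with delays of one and two steps. The hypotheses are theirs: block-diagonal input and output matrices, a positive definite measurement noise covariance, and a nonnegative cost with a positive definite input weight. We regress an arbitrary, possibly nonlinear, control law on the last two Kalman innovations and show that the coefficients obey the information constraints. The cost then becomes a constant plus a sum of squares, from which the controller, its gains, and its uniqueness are read off. No theorem on linearity of optimal team decisions is invoked. Two errors in the published gain formulas, a sign and a pair of omitted terms, are corrected.
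\end{abstract}

\section{Introduction}

When several controllers act on one plant with different information, linear dynamics, quadratic cost, and Gaussian noise do not guarantee that a linear law is optimal \cite{Wit}. Linearity does hold for static teams \cite{Radner} and for partially nested ones \cite{HoChu}, but those results do not give the controller in recursive form.

For a sharing delay of one step, recursive solutions were found in \cite{SA,KS,Yo}. Longer delays were treated by semidefinite programming in \cite{Rantzer,Gat10}, and explicitly under state feedback in \cite{LD11}. Feyzmahdavian, Gattami, and Johansson \cite{FGJ} solved the output-feedback problem for three players on a directed ring. They use \cite{HoChu} to restrict attention to linear laws, and reach the controller through seven lemmas. Lamperski and Doyle later handled general strongly connected, quadratically invariant delay patterns by spectral factorization \cite{LD12} and by a Youla parametrization \cite{LD13}. Their results concern strictly proper linear time-invariant controllers on an infinite horizon. Mahajan and Nayyar \cite{MN} obtained the structure of the best linear law under partial history sharing, without computing the local gains. Recently, You and Zhang \cite{YZ} gave a dynamic program, based on common-information beliefs, for a class of partially nested output-feedback problems. They assume that each effective input is seen by another player at the next step, which is not so in \cite{FGJ}.

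We prove Theorem~1 of \cite{FGJ} from first principles, under its original hypotheses (Section~\ref{sec:problem}) and over all measurable control laws. The theorem says that the optimal input is
\begin{equation*}
u(k)=F(k)\bigl(y(k)-C\hat x^{[1]}(k)\bigr)+F^{[1]}(k)\bigl(y(k-1)-C\hat x(k-1|k-2)\bigr)+L(k)\hat x(k),
\end{equation*}
where $L$ is the LQR gain, the hatted vectors are state estimates, and the sparse gains $F$ and $F^{[1]}$ come from a recursion. As printed in \cite{FGJ}, the sign of $L$ and one vector in that recursion are incorrect. We prove the corrected statement; Remark~\ref{rem:corr} lists the changes.

Our contribution is a single identity. To every control law of finite cost we attach sparse gains $F,F^{[1]}$ by linear regression, and we show that its cost is
\begin{equation*}
J=J_c+\Phi(F,F^{[1]})+\sum_k\E\|\rho(k)\|^2_{H(k)}.
\end{equation*}
Here $J_c$ is a constant, $\Phi$ is an explicit least-squares function, $H(k)\succ0$, and $\rho(k)$ is the difference between the two sides of the controller equation above. It remains only to minimize $\Phi$ and set $\rho=0$.

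Several ingredients have earlier sources. The estimator $\hat x^{[1]}$, the form of the controller, and the vectorized recursion are from \cite{FGJ}. Removing known inputs from a player's data is the device of Ho and Chu \cite{HoChu}. Passing from orthogonality to independence is the mechanism behind Radner's theorem, notably in Gattami's projection proof \cite{Gat12}. Delays were expressed as constraints on covariances in \cite{Rantzer,Gat10}. A stationary counterpart of $\Phi$ appears in \cite[Theorem~3]{LD13}.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:est} the estimators. The cost identity is the subject of Section~\ref{sec:der}, and the theorem follows in Section~\ref{sec:main}. Section~\ref{sec:ex} works out an example by hand, and Section~\ref{sec:con} concludes. All auxiliary statements, including the two textbook ones, are proved in the Appendix.

\subsection{Notation}

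We abbreviate $y(0),\dots,y(k)$ to $y(0:k)$, which is empty for $k<0$. Signals and matrices at negative times are zero. For an index set $\mathcal N$, the vector $y_{\mathcal N}$ stacks the blocks $y_j$, $j\in\mathcal N$, and $[X]_{i\mathcal N}$ and $[X]_{\mathcal N\mathcal N}$ are the corresponding submatrices of $X$. We write $\|a\|_H^2=a^THa$, and $a\perp b$ when $\E\{ab^T\}=0$. Two collections of random vectors are \emph{equivalent} if each is a Borel function of the other. The operator $\vc$ stacks columns, and $\otimes$ is the Kronecker product.

\section{Problem Formulation}
\label{sec:problem}

The plant is
\begin{equation}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k).
\label{plant}
\end{equation}
Each vector has $m$ blocks, one per player, and
\[
B=\mathbf{diag}(B_1,\dots,B_m),\qquad C=\mathbf{diag}(C_1,\dots,C_m).
\]
The vectors $x(0)$, $w(k)$, $v(k)$, $k\ge0$, are independent zero-mean Gaussians with covariances $P_0$, $W$, $V$, none of which has to be block diagonal.

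\begin{assumption}\label{a1}
The measurement noise is nondegenerate: $V\succ0$.
\end{assumption}

Player $i$ has a set of neighbors $\Ni$ with $i\in\Ni$, and at time $k$ knows
\begin{equation*}
\mathcal I_i(k)=\{y_i(k)\}\cup\mathcal I^{[1]}_i(k),\qquad
\mathcal I^{[1]}_i(k)=\{y_{\Ni}(k-1),\,y(0:k-2)\}.
\end{equation*}
A \emph{strategy} specifies each $u_i(k)$ as a Borel function of $\mathcal I_i(k)$. We seek a strategy that minimizes
\begin{equation*}
J=\E\left\{\sum_{k=0}^{N-1}\begin{bmatrix}x(k)\\u(k)\end{bmatrix}^TQ\begin{bmatrix}x(k)\\u(k)\end{bmatrix}+\|x(N)\|^2_{Q_0}\right\},
\qquad Q=\begin{bmatrix}Q_{xx}&Q_{xu}\\Q_{xu}^T&Q_{uu}\end{bmatrix}.
\end{equation*}

\begin{assumption}\label{a2}
The weights satisfy $Q\succeq0$, $Q_0\succeq0$, and $Q_{uu}\succ0$.
\end{assumption}

Both assumptions are in force from now on. The three-player problem of \cite{FGJ} is the case
\[
m=3,\qquad \mathcal N_1=\{1,3\},\qquad \mathcal N_2=\{1,2\},\qquad \mathcal N_3=\{2,3\},
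\]
with $A_{ij}=0$ for $j\notin\Ni$. The proof uses neither these particular sets nor the sparsity of $A$.

\section{Estimation Structure}
\label{sec:est}

\subsection{Preliminaries on the Kalman Filter}

Starting from $P(0)=P_0$, let
\begin{align*}
Y(k)&=CP(k)C^T+V, & M(k)&=P(k)C^TY^{-1}(k),\qquad K(k)=AM(k),\\
\Sigma(k)&=P(k)-M(k)Y(k)M^T(k), & P(k+1)&=A\Sigma(k)A^T+W.
\end{align*}
The predictor, with $\hat x(0|-1)=0$, and its innovation are
\begin{equation}
\hat x(k+1|k)=A\hat x(k|k-1)+Bu(k)+K(k)\tilde y(k),\qquad
\tilde y(k)=y(k)-C\hat x(k|k-1).
\label{kf}
\end{equation}
We need the following classical facts \cite{Astrom}, which hold for nonlinear strategies as well.

\begin{proposition}\label{p1}
Under any strategy:
\begin{enumerate}
\item[(a)] the $\tilde y(k)$ are independent zero-mean Gaussians with covariances $Y(k)\succ0$;
\item[(b)] $y(0:k)$ and $\tilde y(0:k)$ are equivalent;
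\item[(c)] $x(k)=\hat x(k|k-1)+M(k)\tilde y(k)+\epsilon(k)$, where $\epsilon(k)$ has mean zero and covariance $\Sigma(k)$, and is independent of $y(0:k)$.
\end{enumerate}
\end{proposition}

\subsection{Local Estimates and Their Properties}

Player $i$ sees only the part $\tilde y_{\Ni}(k-1)$ of the previous innovation. Following \cite{FGJ}, define $K^{[1]}(k)$ by
\begin{equation}
[K^{[1]}(k)]_{i\Ni}=[K(k)Y(k)]_{i\Ni}\bigl([Y(k)]_{\Ni\Ni}\bigr)^{-1},
\label{K1}
\end{equation}
with all other blocks zero, and let
\begin{equation}
\hat x^{[1]}(k)=A\hat x(k-1|k-2)+Bu(k-1)+K^{[1]}(k-1)\tilde y(k-1).
\label{x1}
\end{equation}
Put $D(k)=C\bigl(K(k-1)-K^{[1]}(k-1)\bigr)$. Comparing \eqref{kf} with \eqref{x1} gives
\begin{equation}
\tilde y^{[1]}(k):=y(k)-C\hat x^{[1]}(k)=\tilde y(k)+D(k)\tilde y(k-1).
\label{y1}
\end{equation}

\begin{lemma}\label{l1}
Suppose that the inputs before time $k$ come from a strategy. Then
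\begin{enumerate}
\item[(a)] $\mathcal I_i(k)$ is equivalent to $\{\tilde y^{[1]}_i(k),\,\tilde y_{\Ni}(k-1),\,y(0:k-2)\}$;
\item[(b)] $\hat x^{[1]}_i(k)=\E\{x_i(k)\,|\,\mathcal I^{[1]}_i(k)\}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:l1}. Part (b) serves only to interpret $\hat x^{[1]}$.

\section{Optimal Controller Derivation}
\label{sec:der}

We begin with the usual completion of squares \cite{Astrom}.

\begin{proposition}\label{p2}
Let $S(N)=Q_0$ and, for $k=N-1,\dots,0$,
\begin{equation}
\begin{aligned}
H(k)&=B^TS(k+1)B+Q_{uu},\\
L(k)&=-H^{-1}(k)\bigl(B^TS(k+1)A+Q_{xu}^T\bigr),\\
S(k)&=A^TS(k+1)A+Q_{xx}-L^T(k)H(k)L(k).
\end{aligned}
\label{lqr}
\end{equation}
Then $H(k)\succ0$. Under a strategy of finite cost, all $x(k)$ and $u(k)$ are square integrable, and
\begin{equation*}
J=J_w+\sum_{k=0}^{N-1}\E\|u(k)-L(k)x(k)\|^2_{H(k)},\qquad
J_w=\Tr\{S(0)P_0\}+\sum_{k=1}^{N}\Tr\{S(k)W\}.
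\end{equation*}
\end{proposition}

Call gains $F(k),F^{[1]}(k)$, $0\le k<N$, \emph{structured} if $F(k)$ is block diagonal, $F^{[1]}_{ij}(k)=0$ for $j\notin\Ni$, and $F^{[1]}(0)=0$. Given any strategy and any structured gains, define
\begin{align}
\hat u(k)&=u(k)-F(k)\tilde y^{[1]}(k)-F^{[1]}(k)\tilde y(k-1),\label{uhat}\\
\hat x(k)&=\hat x^{[1]}(k)-\bigl(BF(k-1)+K^{[1]}(k-1)\bigr)\tilde y(k-1).\label{xhat}
\end{align}
For a general strategy these are not conditional expectations. Substitution of \eqref{kf}, \eqref{x1}, \eqref{y1}, and Proposition~\ref{p1}(c) gives
\begin{align}
x(k)&=\hat x(k)+\bigl(BF(k-1)+K(k-1)\bigr)\tilde y(k-1)+M(k)\tilde y(k)+\epsilon(k),\label{id1}\\
\hat x(k)&=B\hat u(k-1)+\underbrace{A\hat x(k-1|k-2)+B\bigl(F^{[1]}(k-1)+F(k-1)D(k-1)\bigr)\tilde y(k-2)}_{\text{a function of }y(0:k-2)}.\label{id2}
\end{align}

We say that the gains \emph{fit} the strategy if
\begin{equation*}
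\hat u(k)\perp\tilde y(k)\quad\text{and}\quad\hat u(k)\perp\tilde y(k-1),\qquad 0\le k<N.
\end{equation*}
These are the normal equations for regressing $u(k)$ on the last two innovations, so full matrices could always satisfy them. The key observation is that structured ones suffice.

\begin{lemma}\label{l2}
Every strategy of finite cost is fitted by some structured gains.
\end{lemma}

The proof is in Appendix~\ref{app:l2}. Next, \eqref{y1}, \eqref{uhat}, and \eqref{id1} give
\begin{equation}
u(k)-L(k)x(k)=\bigl(\hat u(k)-L(k)\hat x(k)\bigr)+X(k)\tilde y(k)+X^{[1]}(k)\tilde y(k-1)-L(k)\epsilon(k),
\label{four}
\end{equation}
where
\begin{align*}
X(k)&=F(k)-L(k)M(k),\\
X^{[1]}(k)&=F^{[1]}(k)+F(k)D(k)-L(k)\bigl(BF(k-1)+K(k-1)\bigr).
\end{align*}
When the gains fit, the four terms on the right of \eqref{four} are orthogonal (Appendix~\ref{app:l3}). This yields the cost identity.

\begin{lemma}\label{l3}
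If structured gains fit a strategy of finite cost, then
\begin{equation}
J=J_c+\Phi(F,F^{[1]})+\sum_{k=0}^{N-1}\E\|\hat u(k)-L(k)\hat x(k)\|^2_{H(k)},
\label{identity}
\end{equation}
where $J_c=J_w+\sum_{k=0}^{N-1}\Tr\{H(k)L(k)\Sigma(k)L^T(k)\}$ and
\begin{equation*}
\Phi(F,F^{[1]})=\sum_{k=0}^{N-1}\Tr\Bigl\{H(k)\Bigl(X(k)Y(k)X^T(k)+X^{[1]}(k)Y(k-1)X^{[1]}(k)^T\Bigr)\Bigr\}.
\end{equation*}
\end{lemma}

Minimizing $\Phi$ is a deterministic least-squares problem, which we write in the coordinates of \cite{FGJ}. For $1\le k\le N$, let $\zeta(k)$ list the free entries of $F(k-1)$ followed, if $k<N$, by those of $F^{[1]}(k)$. Let $T(k)$ and $U(k)$ be the matrices of the linear maps
\begin{equation*}
T(k)\zeta(k)=\vc F(k-1),\qquad U(k)\zeta(k)=\vc\bigl(F^{[1]}(k)-L(k)BF(k-1)\bigr).
\end{equation*}
With
\begin{equation*}
Y^{[1]}(k)=Y(k)+D(k)Y(k-1)D^T(k),\qquad \Theta(k)=P(k)C^T+K(k-1)Y(k-1)D^T(k),
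\end{equation*}
define
\begin{align}
Z_1(k)&=T^T(k)\bigl(Y^{[1]}(k-1)\otimes H(k-1)\bigr)T(k)+U^T(k)\bigl(Y(k-1)\otimes H(k)\bigr)U(k),\nonumber\\
Z_2(k)&=U^T(k)\bigl(Y(k-1)D^T(k)\otimes H(k)\bigr)T(k+1),\nonumber\\
b(k)&=T^T(k)\vc\bigl(H(k-1)L(k-1)\Theta(k-1)\bigr)\nonumber\\
&\quad+U^T(k)\vc\bigl(H(k)L(k)K(k-1)Y(k-1)\bigr).\label{b}
\end{align}
For $k=N$, the terms containing $U$ are left out.

\begin{lemma}\label{l4}
Let $R(N)=Z_1(N)$, $c(N)=b(N)$, and, for $k=N-1,\dots,1$,
\begin{equation*}
R(k)=Z_1(k)-Z_2(k)R^{-1}(k+1)Z_2^T(k),\qquad c(k)=b(k)-Z_2(k)R^{-1}(k+1)c(k+1).
\end{equation*}
Then every $R(k)$ is positive definite, and $\Phi$ has exactly one structured minimizer, namely
\begin{equation}
\zeta(1)=R^{-1}(1)c(1),\qquad \zeta(k+1)=R^{-1}(k+1)\bigl(c(k+1)-Z_2^T(k)\zeta(k)\bigr).
\label{gain}
\end{equation}
\end{lemma}

The proof, in Appendix~\ref{app:l4}, is block Gaussian elimination.

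\section{Main Results}
\label{sec:main}

\begin{theorem}\label{thm}
Consider the problem of Section~\ref{sec:problem}, in particular the three-player problem, under Assumptions~\ref{a1} and~\ref{a2}. Take $L$ from \eqref{lqr}, $F$ and $F^{[1]}$ from \eqref{gain}, and the filters \eqref{kf} and \eqref{x1}. Then
\begin{align}
u(k)&=F(k)\bigl(y(k)-C\hat x^{[1]}(k)\bigr)+F^{[1]}(k)\bigl(y(k-1)-C\hat x(k-1|k-2)\bigr)+L(k)\hat x(k),\label{law}\\
\hat x(k)&=\hat x^{[1]}(k)-\bigl(BF(k-1)+K^{[1]}(k-1)\bigr)\bigl(y(k-1)-C\hat x(k-1|k-2)\bigr)\nonumber
\end{align}
defines an optimal strategy, with cost $J_c+\min\Phi$. Every optimal strategy produces the same inputs almost surely. Under this strategy,
\begin{gather*}
\hat x(k)=\E\{x(k)\,|\,y(0:k-2)\},\qquad \hat x(k|k-1)=\E\{x(k)\,|\,y(0:k-1)\},\\
\hat x^{[1]}_i(k)=\E\{x_i(k)\,|\,\mathcal I^{[1]}_i(k)\}.
\end{gather*}
\end{theorem}

\begin{IEEEproof}
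Equation \eqref{law} says that $\hat u(k)=L(k)\hat x(k)$. Since $\hat x(0)=0$, induction on the algebraic identity \eqref{id2} shows that $\hat x(k)$ and $\hat u(k)$ are functions of $y(0:k-2)$. The gains are structured, so Lemma~\ref{l1}(a), applied for $k=0,1,\dots$ in turn, shows that $u_i(k)$ is a function of $\mathcal I_i(k)$. Thus \eqref{law} is a strategy. It is linear, so its cost is finite. Its gains fit it, because $\tilde y(k)$ and $\tilde y(k-1)$ have mean zero and are independent of $y(0:k-2)$. By \eqref{identity}, its cost is $J_c+\min\Phi$.

By Lemma~\ref{l2}, any strategy of finite cost satisfies \eqref{identity} for some structured gains, so it costs at least $J_c+\min\Phi$. Equality forces those gains to be the unique minimizer \eqref{gain}, and forces $\hat u(k)=L(k)\hat x(k)$ almost surely. This is \eqref{law}, which determines the inputs recursively.

The three conditional expectations follow from \eqref{id1}, Proposition~\ref{p1}, and Lemma~\ref{l1}(b), respectively.
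\end{IEEEproof}

\begin{remark}\label{rem:corr}
Theorem~\ref{thm} contains Theorem~1 of \cite{FGJ}, with two corrections. In the notation of that paper, $Y=\widetilde Y$, $T(k)=[\,I\;\;0\,]E$, $U(k)=[\,-I\otimes L(k)B\;\;I\,]E$, and $T(N)=E_1$. Our formulas for $Z_1$, $Z_2$, $R$, $c$, and $\zeta$ are then theirs, apart from misprinted factors $E$ in their $Z_2(k)$ and $Z_1(N)$. The first correction is the minus sign in $L(k)$, which the completion of squares requires. The second is that $b(k)$ in their Lemma~6 falls short of \eqref{b} by
\begin{align*}
&T^T(k)\vc\bigl(H(k-1)L(k-1)K^{[1]}(k-2)Y(k-2)D^T(k-1)\bigr)\\
&\qquad+U^T(k)\vc\bigl(H(k)L(k)(K(k-1)-K^{[1]}(k-1))Y(k-1)\bigr).
\end{align*}
Both terms occur in their proof of that lemma but not in its statement. Section~\ref{sec:ex} shows that omitting them can increase the cost.
\end{remark}

\begin{remark}
The derivation in \cite{FGJ} splits $x(k)$ and $u(k)$ into \emph{independent} parts, and so it must know beforehand that the strategy is linear. Identity \eqref{identity} needs only \emph{orthogonal} parts, and regression supplies these for every strategy of finite cost. Linearity therefore becomes a conclusion. Also, \eqref{four} is written in the white sequence $\tilde y$, so the covariances of the local estimation errors are never computed. For the same reason $\Phi$ is a sum of squares, which is what makes the matrices $R(k)$ positive definite.
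\end{remark}

\section{Numerical Example}
\label{sec:ex}

Take the three-player problem with scalar subsystems and $N=2$. Let $\Omega$ be the cyclic shift with ones at $(1,3)$, $(2,1)$, $(3,2)$, and let $O=I+\Omega+\Omega^2$ be the all-ones matrix. Set
\begin{gather*}
A=\Omega,\qquad B=C=V=I,\qquad P_0=O,\qquad W=\tfrac34O,\\
Q_{xx}=I,\qquad Q_{xu}=0,\qquad Q_{uu}=Q_0=2I.
\end{gather*}
Both Riccati recursions are stationary:
\begin{gather*}
S=2I,\quad H=4I,\quad L=-\tfrac12\Omega,\quad P=O,\quad Y=I+O,\\
M=K=\Sigma=\tfrac14O,\quad K^{[1]}=\tfrac13(I+\Omega).
\end{gather*}
Hence $J_c=16.5$ and $D(1)Y=\frac13\Omega^2$. By cyclic symmetry and uniqueness, the minimizer of $\Phi$ has $F(k)=f_kI$. For such gains, with $\Xi=F^{[1]}(1)+\frac12f_0\Omega+\frac16(I+\Omega)$,
\begin{equation*}
\Phi=\tfrac32+24\bigl(f_0+\tfrac14\bigr)^2+24\bigl(f_1+\tfrac14\bigr)^2+\bigl(f_1+\tfrac12\bigr)^2+4\,\Tr\{\Xi Y\Xi^T\}.
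\end{equation*}
The minimum is $1.56$, attained at
\[
f_0=-\tfrac14,\qquad f_1=-\tfrac{13}{50},\qquad F^{[1]}(1)=-\tfrac16I-\tfrac1{24}\Omega.
\]
If the sign of $L$ is corrected but $b(k)$ is taken as printed in \cite{FGJ}, the recursion returns
\[
f_0=-\tfrac14,\qquad f_1=-\tfrac{7}{30},\qquad F^{[1]}(1)=-\tfrac1{18}I-\tfrac7{72}\Omega,
\]
for which $\Phi=1.8$. Table~\ref{tab} also lists one-step delayed sharing, the case $\Ni=\{1,2,3\}$. There $F^{[1]}(1)$ is unconstrained, so $X^{[1]}(1)$ can be made zero and $\min\Phi=1.5$.

\begin{table}[ht]
\centering
\caption{Exact Costs in the Example}
\label{tab}
\begin{tabular}{|l|c|}
\hline
Controller & $J$\\
\hline
Centralized, no delay ($J_c$) & 16.50\\
One-step delayed sharing & 18.00\\
Three-player, Theorem~\ref{thm} & 18.06\\
Three-player, $b(k)$ as printed in \cite{FGJ} & 18.30\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:con}

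The three-player controller follows from the Kalman filter, completion of squares, and one regression. The resulting cost identity gives linearity, structure, and uniqueness together, and leaves a block-tridiagonal least-squares problem for the gains. The argument covers any number of players, provided that $B$ and $C$ are block diagonal and the information sets are those of Section~\ref{sec:problem}. Delays longer than two steps and the infinite horizon have not been treated here.

\appendices

\section{Preliminaries}

The two propositions are standard. We prove them to make clear that linearity of the strategy plays no role.

\begin{IEEEproof}[Proof of Proposition~\ref{p1}]
Let $e(k)=x(k)-\hat x(k|k-1)$ and $\epsilon(k)=e(k)-M(k)\tilde y(k)$. By \eqref{plant} and \eqref{kf},
\[
e(0)=x(0),\qquad \tilde y(k)=Ce(k)+v(k),\qquad e(k+1)=A\epsilon(k)+w(k).
\]
The input has cancelled, so these vectors are jointly Gaussian with mean zero. Suppose that $e(k)$ has covariance $P(k)$ and $e(k)\perp\tilde y(0:k-1)$, as is true for $k=0$. Then $\tilde y(k)$ has covariance $Y(k)\succeq V\succ0$, and $\tilde y(k)\perp\tilde y(0:k-1)$. Also $\E\{\epsilon(k)\tilde y^T(k)\}=P(k)C^T-M(k)Y(k)=0$. Hence $\epsilon(k)\perp\tilde y(0:k)$, its covariance is $\Sigma(k)$, and the supposition holds at $k+1$. Part (b) follows by induction, since $y(k)-\tilde y(k)$ is a function of $y(0:k-1)$. Orthogonal zero-mean jointly Gaussian vectors are independent, which gives (a) and (c).
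\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{p2}]
If $S(k+1)\succeq0$, then $H(k)\succ0$, and expansion shows that for all $x$ and $u$
\[
\begin{bmatrix}x\\u\end{bmatrix}^TQ\begin{bmatrix}x\\u\end{bmatrix}+\|Ax+Bu\|^2_{S(k+1)}=x^TS(k)x+\|u-L(k)x\|^2_{H(k)}.
\]
Taking $u=L(k)x$ gives $S(k)\succeq0$, so this holds for every $k$. The stage cost is at least $\|u+Q_{uu}^{-1}Q_{xu}^Tx\|^2_{Q_{uu}}$. If $J<\infty$, square integrability therefore passes from $x(k)$ to $u(k)$, and then to $x(k+1)$. As $w(k)$ is independent of $(x(k),u(k))$,
\[
\E\|Ax(k)+Bu(k)\|^2_{S(k+1)}=\E\|x(k+1)\|^2_{S(k+1)}-\Tr\{S(k+1)W\}.
\]
Take expectations in the first display and sum over $k$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{l1}}
\label{app:l1}

(a) Since $\hat x(k-1|k-2)$ is a function of $y(0:k-2)$, the set $\mathcal I^{[1]}_i(k)$ is equivalent to $\{\tilde y_{\Ni}(k-1),y(0:k-2)\}$. It contains $\mathcal I_i(k-1)$ because $i\in\Ni$, so it determines $B_iu_i(k-1)$. By \eqref{x1} and the sparsity of $K^{[1]}$, it also determines $\hat x^{[1]}_i(k)$. The claim now follows from $\tilde y^{[1]}_i(k)=y_i(k)-C_i\hat x^{[1]}_i(k)$.

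(b) By Proposition~\ref{p1}(c),
\[
x(k)-\hat x^{[1]}(k)=\epsilon(k)+M(k)\tilde y(k)+\bigl(K(k-1)-K^{[1]}(k-1)\bigr)\tilde y(k-1).
\]
All three terms have mean zero, and the first two are independent of $y(0:k-1)$. Block $i$ of the third is orthogonal to $\tilde y(0:k-2)$ and, by \eqref{K1}, to $\tilde y_{\Ni}(k-1)$. These vectors are jointly Gaussian, so that block is independent of $\mathcal I^{[1]}_i(k)$. Thus $x_i(k)-\hat x^{[1]}_i(k)$ has conditional mean zero given $\mathcal I^{[1]}_i(k)$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{l2}}
\label{app:l2}

Fix $i$ and $k$, and put
\[
g=\begin{bmatrix}\tilde y(k)\\\tilde y(k-1)\end{bmatrix},\qquad
a=\begin{bmatrix}\tilde y^{[1]}_i(k)\\\tilde y_{\Ni}(k-1)\end{bmatrix}.
\]
The vector $g$ is zero-mean Gaussian and independent of $y(0:k-2)$, and $a$ is a linear function of $g$ by \eqref{y1}. Choose $F_{ii}(k)$ and $[F^{[1]}(k)]_{i\Ni}$ as coefficients of the linear least-squares regression of $u_i(k)$ on $a$, the latter being zero if $k=0$. Then $\hat u_i(k)\perp a$.

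Regress $g$ on $a$ as well: $g=\Lambda a+g'$ with $g'\perp a$. The Gaussian vectors $g'$ and $a$ are independent of each other, and jointly independent of $y(0:k-2)$. Hence $g'$ is independent of the pair $(a,y(0:k-2))$. By Lemma~\ref{l1}(a), $\hat u_i(k)$ is a function of this pair. Since $g'$ has mean zero, $\hat u_i(k)\perp g'$, and therefore $\hat u_i(k)\perp g$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{l3}}
\label{app:l3}

The vector $\hat x(k)$ is a function of $y(0:k-1)$, so $\hat x(k)\perp\tilde y(k)$. The fit gives $\hat u(k-1)\perp\tilde y(k-1)$, so $\hat x(k)\perp\tilde y(k-1)$ by \eqref{id2}. Together with the fit at time $k$, this makes the first term on the right of \eqref{four} orthogonal to the second and third. Those two are orthogonal to each other by Proposition~\ref{p1}(a). All three are functions of $y(0:k)$, and hence orthogonal to $\epsilon(k)$. Inserting \eqref{four} into Proposition~\ref{p2} thus produces no cross terms, and gives \eqref{identity}. \hfill\IEEEQED

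\section{Proof of Lemma~\ref{l4}}
\label{app:l4}

Drop the argument $k$, mark time $k-1$ by a subscript minus, and put $\Psi=F^{[1]}-LBF_-$. Then $X^{[1]}=\Psi+FD-LK_-$. Since $MY=PC^T$, the $k$th summand of $\Phi$ is a constant plus
\[
\Tr\bigl\{F^THFY^{[1]}+\Psi^TH\Psi Y_-+2\Psi^THFDY_--2F^THL\Theta-2\Psi^THLK_-Y_-\bigr\}.
\]
Apply the rule $\Tr\{G_1^THG_2\Gamma\}=(\vc G_1)^T(\Gamma^T\otimes H)\vc G_2$ and sum over $k$. This gives
\[
\Phi=\zeta^TZ\zeta-2\zeta^Tb+\text{const},
\]
where $\zeta$ and $b$ stack the $\zeta(k)$ and $b(k)$, and $Z$ is symmetric and block tridiagonal, with diagonal blocks $Z_1(k)$ and superdiagonal blocks $Z_2(k)$.

By the definition of $\Phi$, its quadratic part is
\[
\zeta^TZ\zeta=\sum_{k=0}^{N-1}\Tr\bigl\{HFYF^T+H(\Psi+FD)Y_-(\Psi+FD)^T\bigr\}\ge0.
\]
Recall that $H(k)\succ0$ and $Y(k)\succ0$ for $0\le k<N$. If the sum vanishes, the first terms force every $F(k)$ to be zero, and the second terms then force every $F^{[1]}(k)$ to be zero. So $Z\succ0$, and the unique minimizer solves $Z\zeta=b$.

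Eliminate $\zeta(N),\zeta(N-1),\dots$ from this system in turn. Each step takes a Schur complement, and so leaves a positive definite block-tridiagonal system. When $\zeta(1),\dots,\zeta(k)$ remain, the last diagonal block is $R(k)$, which is therefore positive definite, and the last equation is
\[
Z_2^T(k-1)\zeta(k-1)+R(k)\zeta(k)=c(k),
\]
with the first term absent for $k=1$. This is \eqref{gain}. \hfill\IEEEQED

\end{document}
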